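\documentclass[11pt]{amsart}
\usepackage{amssymb,enumerate}
\newtheorem{thm}{Theorem}
\newtheorem{prn}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{crr}{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\newtheorem{exm}{Example}
\newtheorem*{darboux}{Darboux Property}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\Z}{\mathbb Z}
\newcommand{\A}{\mathfrak A}
\newcommand{\m}{\mathfrak m}
\newcommand{\p}{\mathfrak p}
\newcommand{\alg}{\mathcal}
\newcommand{\e}{\varepsilon}

\begin{document}
\title{Almost additive entropies of partitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $I$ be a real function of the finite partitions of a nonatomic probability space, additive on independent partitions up to an error~$\e$. We prove that $I$ is within $3\e$ of a unique exactly additive function, and that the constant $3$ is optimal. We also decompose that function; for $\e=0$ this gives the theorems of Paszkiewicz--Sobieszek and of Sobieszek. Finally we show that near a generic distribution on at least three points, a continuous additive entropy can be any continuous function.
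\end{abstract}
\maketitle

\section{Introduction}

A symmetric function $H$ of finite probability vectors is an \textbf{additive entropy} if $H(p\otimes q)=H(p)+H(q)$. The entropies of Shannon, Hartley and R\'enyi are the standard examples, see~\cite{AD}. Adding a monotonicity axiom leads to mixtures of R\'enyi entropies (\cite{MPST}, \cite[Section~II]{RHT}).

Paszkiewicz and Sobieszek \cite{PS} allowed an entropy to depend on the events themselves. They considered real functions $I$ of the finite subalgebras of a nonatomic probability space which satisfy $I(\sigma(\alg A\cup\alg B))=I(\alg A)+I(\alg B)$ for independent $\alg A,\alg B$. Their main theorem says that if such an $I$ is continuous on algebras with two atoms, then
\begin{equation}\label{eq:PS}
I(\alg A)=H(P(A_1),\dots,P(A_n))+\sum_i\m(A_i)\log\frac1{P(A_i)} .
\end{equation}
Here the $A_i$ are the atoms of $\alg A$, $H$ is an additive entropy, and $\m\ll P$ is a signed measure. Sobieszek \cite{So} removed continuity by letting the values of $\m$ be additive maps $\R\to\R$. To our knowledge this is the most general result so far.

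Both theorems need exact additivity, which is lost as soon as, say, code lengths are rounded to whole bits. We assume only that
\begin{equation}\label{eq:eps}
|I(\sigma(\alg A\cup\alg B))-I(\alg A)-I(\alg B)|\le\e
\quad\text{for independent }\alg A,\alg B.
\end{equation}
Our main result (Theorems \ref{thm:main} and \ref{thm:cts}) is the following.

\begin{quote}\itshape
On a nonatomic space, every $I$ satisfying \eqref{eq:eps} is within $3\e$ of a unique exactly additive function, which is of Sobieszek's form. The constant $3$ cannot be lowered, even for continuous~$I$. If the jumps of $I$ on algebras with two atoms are bounded, then \eqref{eq:PS} holds up to $3\e$, with a real $\m\ll P$.
\end{quote}

The bound depends neither on the number of atoms nor on the size of the jumps. The case $\e=0$ contains the theorems of \cite{PS} and \cite{So}, and our proof uses neither. One might also hope to improve \eqref{eq:PS} by restricting the form of~$H$. Theorem~\ref{thm:free} shows that near generic distributions on at least three points there is no restriction beyond continuity.

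Stability has been studied for other equations of information theory \cite{KM,G}, for orthogonal additivity \cite{Si} and for additive set functions \cite{KR}. If $I$ depends only on the probabilities of atoms, Hyers' argument \cite{Hy} applies to the powers $p^{\otimes n}$ and gives the constant~$1$. In general it does not apply: a nontrivial algebra is not independent of itself, and its independent copies may have other values of~$I$. The method of \cite{PS} moves between partitions by an unbounded number of exchanges of sets, so under \eqref{eq:eps} its errors accumulate. We proceed in three steps.
\begin{enumerate}[I.]
\item We average $I$ so that it depends only on the joint law of an algebra with a fixed algebra $\alg K$ (Lemma~\ref{lem:avg}). The construction is close to the extension of partial automorphisms of finite measure algebras, cf.\ \cite[Lemma~9.1]{Sa}.
\item We exchange any $\alg A\subset\alg K$ for an algebra nearly independent of $\alg K$, using \eqref{eq:eps} twice (Lemma~\ref{lem:dilute}).
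\item We compare two such algebras with the same invariants, using \eqref{eq:eps} six times (Lemma~\ref{lem:compare}).
\end{enumerate}
Steps II and III use large distributions which are hardly changed by multiplication by a given one. This idea comes from the embezzling states of van Dam and Hayden \cite{DH}; here it has to be turned into exact identities.

\section{Notation and examples}

As in \cite{PS}, $P$ is a finitely additive probability on an algebra $\alg F$ of subsets of $\Omega$. We always assume the following property, which every nonatomic probability space has.

\begin{darboux}
Every $A\in\alg F$ has measurable subsets of all measures between $0$ and $P(A)$.
\end{darboux}

Let $\A$ be the family of finite subalgebras of $\alg F$. We write $\alg A\cdot\alg B$ for $\sigma(\alg A\cup\alg B)$ when $\alg A$ and $\alg B$ are independent.

\begin{dfn}
A function $I\colon\A\to\R$ is \textbf{$\e$-additive} if it satisfies \eqref{eq:eps}. A $0$-additive function is an \textbf{additive partition entropy}.
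\end{dfn}

A \textbf{distribution} is a strictly positive probability vector on a finite set, taken up to relabelling. We abbreviate $p\otimes q$ to $pq$. In the group ring of the multiplicative group $\R_{>0}$, where $[s][t]=[st]$, put
\[
Z(p)=\sum_x[p(x)].
\]
This element determines $p$, and $Z(pq)=Z(p)Z(q)$. The ring has no zero divisors, so distributions embed in their group of fractions~$\alg G$.

For $\alg A\in\A$ let $p_{\alg A}$ be the distribution formed by the measures of its non-null atoms, and put $H_P(\alg A)=H(p_{\alg A})$. Let $\alg S$ be the space of real simple functions modulo null sets. Let $L(\alg A)\in\alg S$ equal $\log(1/P(A))$ on each non-null atom~$A$. Then $L(\alg A\cdot\alg B)=L(\alg A)+L(\alg B)$.

\begin{exm}
If $H$ is an additive entropy and $\Lambda\colon\alg S\to\R$ is additive, then $H_P+\Lambda\circ L$ is an additive partition entropy. With $\m(A)(t)=\Lambda(t1_A)$ this is the form found in \cite{So}. If $\Lambda f=\int f\,d\m$ for a real finitely additive $\m$ vanishing on null sets, we write $L_\m$ for $\Lambda\circ L$.
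\end{exm}

\begin{exm}\label{exm:sharp}
Fix $A_0$ with $a=P(A_0)\in(0,1)$. Put $\eta=a(1-a)/4$ and
\[
\varphi(\alg A)=\max\Bigl\{0,\;1-\eta^{-1}\min_{A\in\alg A}P(A\mathbin\triangle A_0)\Bigr\}.
\]
If both $A$ and $B$ differ from $A_0$ by sets of measure less than $\eta$, then
\[
P(A\cap B)>a-2\eta=a^2+2\eta\ge(a+\eta)^2>P(A)P(B).
\]
So $\varphi$ vanishes on at least one of any two independent algebras. As $\varphi$ increases with the algebra, $\varphi(\alg A\cdot\alg B)-\varphi(\alg A)-\varphi(\alg B)\in[0,1]$. Hence $I=\e(1+2\varphi)$ is bounded and $\e$-additive. It equals $3\e$ on every algebra containing~$A_0$.
\end{exm}

\section{Some preparatory statements}

\begin{lem}\label{lem:basis}
Let $t_1,\dots,t_s,\delta>0$. There are positive reals $e_1,\dots,e_d$, linearly independent over $\Q$, and positive integers $n_{ij}$ such that
\[
t_i=\sum_jn_{ij}e_j,\qquad
\Bigl|\frac{n_{ij}}{\sum_ln_{lj}}-\frac{t_i}{\sum_lt_l}\Bigr|<\delta .
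\]
\end{lem}

\begin{proof}
Let $V$ be the $\Q$-span of the $t_i$ and $\iota\colon V\to\R$ the inclusion. The real space $\operatorname{Hom}_\Q(V,\R)$ has a basis with barycentre $\iota$ whose members are as close to $\iota$ as we wish. Perturb it to a basis of rational-valued functionals $f_j$, keeping $\iota=\sum c_jf_j$ with $c_j>0$. The $c_j$ are the elements of the dual basis of $V$, so they are independent over~$\Q$. The $f_j(t_i)$ are positive rationals close to $t_i$. If $N$ is their common denominator, take $e_j=c_j/N$ and $n_{ij}=Nf_j(t_i)$.
\end{proof}

Given a finitely generated group $\Gamma\subset\R_{>0}$, we identify it with some $\Z^d$. Let $F_n\subset\Gamma$ be the cube $\{-n,\dots,n\}^d$ and put $u_n=|F_n|^{-1}\sum_{t\in F_n}[t]$. Let $\mathfrak j\subset\R[\Gamma]$ be the ideal of elements with coefficient sum zero. It is spanned by the elements $[t]-1$, so in the $\ell^1$ norm of coefficients
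\begin{equation}\label{eq:folner}
\|\beta u_n\|\longrightarrow0\qquad(\beta\in\mathfrak j).
\end{equation}

For a finite nonempty $E\subset\R_{>0}$ and $M>0$, take disjoint sets $Y_t$, $t\in E$, with $\lceil M/t\rceil$ points. Give each point of $Y_t$ the weight $t$ and normalise. We call the resulting distribution $r$ a \textbf{reservoir} over~$E$. Note that $r(Y_t)\to1/|E|$ as $M\to\infty$.

\begin{lem}\label{lem:res}
Given finitely many distributions $q_a$ and $\delta>0$, there are distributions $r$, $q'_a$ and a number $0<\theta<\delta$ such that $Z(q_ar)+[\theta]Z(q'_a)$ does not depend on~$a$.
\end{lem}

\begin{proof}
Put $\widehat q=\sum_xq(x)[q(x)]$, which is multiplicative in~$q$. Let $\Gamma$ be generated by the masses of all the $q_a$. By \eqref{eq:folner}, a reservoir $r$ over $F_n$, with first $n$ and then $M$ large, satisfies $\sum_a\|\widehat{q_ar}-\widehat r\|<\delta/2$.

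Call $\sum n_tt$ the mass of $\sum n_t[t]$. Let $W$ be the coefficientwise maximum of the $Z(q_ar)$, plus $[\delta/2]$. Its mass is $\sum_t\max_a\widehat{q_ar}(t)+\delta/2=1+\theta$, where $\delta/2\le\theta<\delta$. Each $W-Z(q_ar)$ has nonnegative integer coefficients and mass $\theta$, so it has the form $[\theta]Z(q'_a)$.
\end{proof}

Now fix an $\e$-additive $I$ and an algebra $\alg K\in\A$. Let $K_k$ be its non-null atoms and $\pi_k=P(K_k)$.

A \textbf{table} over a distribution $p$ is a nonnegative matrix $\mu(x,k)$ with row sums $p(x)$ and column sums $\pi_k$, taken up to relabelling of rows. An algebra $\alg A$ has the table $\mu_{\alg A}(A,k)=P(A\cap K_k)$, with rows indexed by its non-null atoms. A \textbf{joining} of tables $\mu'$ over $p'$ and $\mu''$ over $p''$ is any table whose rows can be labelled by all pairs $(x,y)$ so that
\begin{gather*}
\sum_k\mu(x,y,k)=p'(x)p''(y),\\
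\sum_y\mu(x,y,k)=\mu'(x,k),\qquad\sum_x\mu(x,y,k)=\mu''(y,k).
\end{gather*}
We identify a distribution $q$ with the table $q(y)\pi_k$, and write $\mu q$ for the joining $\mu(x,k)q(y)$ of $\mu$ and~$q$.

A table is \textbf{$\delta$-flat} if $|\mu(x,k)-p(x)\pi_k|\le\delta p(x)\pi_k$ for all $x,k$. If $\delta'+\delta''\le1$, a $\delta'$-flat and a $\delta''$-flat table have the $(\delta'+\delta'')$-flat joining
\begin{equation}\label{eq:join}
\mu'(x,k)p''(y)+p'(x)\mu''(y,k)-p'(x)p''(y)\pi_k .
\end{equation}

Finally, let $\tau(\mu)$ be the family of numbers $\sum_x\mu(x,k)\chi(p(x))$, indexed by $k$ and by all homomorphisms $\chi\colon\R_{>0}\to(\R,+)$, continuous or not. Every joining $\mu$ of $\mu'$ and $\mu''$ satisfies $\tau(\mu)=\tau(\mu')+\tau(\mu'')$.

\begin{lem}\label{lem:avg}
For every finite set $\alg T$ of tables there is $J\colon\alg T\to\R$ with the following property. If $\mu\in\alg T$ is a joining of $\mu',\mu''\in\alg T$, then
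\[
|J(\mu)-J(\mu')-J(\mu'')|\le\e.
\]
If moreover $\mu'=\mu_{\alg A}$ with $\alg A\subset\alg K$, the same holds with $I(\alg A)$ in place of $J(\mu')$.
\end{lem}

\begin{proof}
Apply Lemma~\ref{lem:basis} to all positive entries of the tables. Each entry is then uniquely written as $\mu(x,k)=\sum_jn_j(x,k)e_j$ with nonnegative integers $n_j(x,k)$. The sums $N_{jk}=\sum_xn_j(x,k)$ are the coordinates of $\pi_k$, so they do not depend on~$\mu$. Cut each $K_k$ into cells, $N_{jk}$ of them of measure $e_j$, and say that these have type $(j,k)$.

A realisation of $\mu$ is a map from cells to rows sending exactly $n_j(x,k)$ cells of type $(j,k)$ to~$x$. Its algebra has as atoms the unions of the cells in each fibre, together with the null atoms of~$\alg K$. Let $J(\mu)$ be the mean of $I$ over all realisations.

Suppose $\mu$ is a joining of $\mu'$ and $\mu''$. By independence of the $e_j$, the two coordinates of a realisation of $\mu$ are realisations of $\mu'$ and $\mu''$. The three algebras satisfy $\alg B=\alg B'\cdot\alg B''$. Type-preserving permutations of cells act transitively on the realisations of any table. So both coordinates of a uniformly chosen realisation are uniformly distributed, and it remains to average~\eqref{eq:eps}.

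If $\mu'=\mu_{\alg A}$ with $\alg A\subset\alg K$, then $\alg B'$ is generated by $\alg A$ and the null atoms of~$\alg K$. These atoms belong to $\alg B''$, so also $\alg B=\alg A\cdot\alg B''$.
\end{proof}

Each argument below uses finitely many tables, constructed without reference to~$J$. An estimate for $J$ is meant to hold whenever $\alg T$ contains these tables.

\begin{lem}\label{lem:dilute}
For $\alg A\subset\alg K$ and $\delta>0$ there are distributions $b,g$ and a $\delta$-flat table $\gamma$ such that $\mu_{\alg A}b$ is a joining of $\gamma$ and~$g$.
\end{lem}

\begin{proof}
Let $p=p_{\alg A}$ and $\eta=\frac12\delta\min_ap(a)$. By Lemma~\ref{lem:basis} write $p(a)=\sum_jn_{aj}e_j$ with $|n_{aj}/n_j-p(a)|<\eta$, where $n_j=\sum_an_{aj}$. Let $s$ be the distribution with $n_j$ points of mass $e_j$ for each~$j$.

We work on an auxiliary finite probability space. Let $S$ have law~$s$. Independently, let $U$ be uniform among the labellings of these points which give the label $a$ to exactly $n_{aj}$ points of mass $e_j$, for all $a,j$. Given $U$, the label $U(S)$ has law $p$. Given $S$, it equals $a$ with probability within $\eta$ of $p(a)$.

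Let $q_a$ be the law of $(S,U)$ given $U(S)=a$. Take $r$, $q'_a$ and $\theta<\eta$ from Lemma~\ref{lem:res}, and put $s'(a,y)=p(a)q'_a(y)$. Introduce further independent variables: $\tilde S$ with law $s$; $S',\tilde S'$ with law $s'$; $R$ with law $r$; and $\xi\in\{0,1\}$ with $\Pr(\xi=1)=\theta/(1+\theta)$. Put $C=(S,S')$ and
\[
\begin{array}{lll}
G=(0,U,R,\tilde S),&A=U(S)&\text{if }\xi=0,\\[2pt]
G=(1,\tilde S'),&A=\text{the first coordinate of }S'&\text{if }\xi=1.
\end{array}
\]
Then $C$ and $G$ are independent, and $A$ is a function of $(C,G)$. Given $G$, the law of $A$ is $p$. Also $|\Pr(A=a\mid C)-p(a)|\le2\eta\le\delta p(a)$.

The value of $Z$ at the law of $(C,G)$ given $A=a$ is
\[
\bigl[\tfrac1{1+\theta}\bigr]\,Z(s)Z(s')\bigl(Z(q_ar)+[\theta]Z(q'_a)\bigr).
\]
It does not depend on $a$, so these conditional laws are relabellings of one distribution~$b$. The relabellings define a variable $B$ with law $b$, independent of $A$, such that $(A,B)$ and $(C,G)$ determine each other.

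Finally, given all these variables, draw an index $\kappa$ among those $k$ for which $K_k$ lies in the atom $A$, with probabilities $\pi_k/p(A)$. The joint law of $(A,B)$ and $\kappa$ is $\mu_{\alg A}b$. The variable $G$ is independent of $\kappa$; call its law~$g$. Let $\gamma$ be the joint law of $C$ and $\kappa$. If $K_k$ lies in the atom $a$, then $\Pr(\kappa=k\mid C)/\pi_k=\Pr(A=a\mid C)/p(a)$. So $\gamma$ is $\delta$-flat.
\end{proof}

\begin{lem}\label{lem:compare}
If $\mu,\mu'$ are $\frac1{10}$-flat tables over the same distribution and $\tau(\mu)=\tau(\mu')$, then $|J(\mu)-J(\mu')|\le6\e$.
\end{lem}

\begin{proof}
\textbf{I.} For any table $\nu$, let $\Pi$ be the group of permutations of its rows which preserve row sums, and let $w$ be the uniform distribution on~$\Pi$. Let $\overline\nu$ be the average of $\nu$ over $\Pi$. Relabelling the row $(x,\alpha)$ as $(\alpha x,\alpha)$ shows that $\nu w$ is also a joining of $\overline\nu$ and $w$. Hence
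\begin{equation}\label{eq:level}
|J(\nu)-J(\overline\nu)|\le2\e .
\end{equation}
It suffices to find a distribution $r$ and a joining $\nu$ of $\mu'$ and $r$ with $\overline\nu=\overline{\mu r}$. Indeed, \eqref{eq:level} then gives $|J(\nu)-J(\mu r)|\le4\e$, and the two joinings add $2\e$.

\textbf{II.} Let $p$ be the common distribution and $\phi=\mu'-\mu$. All row and column sums of $\phi$ vanish. Fix a row $x_0$, put $t_x=p(x)/p(x_0)$, and let $\Gamma$ be generated by the $t_x$. Consider the Laurent polynomials
\[
f_k=\sum_x\phi(x,k)[t_x]\in\R[\Gamma].
\]
Each coordinate $\Gamma\to\Z$ extends to a homomorphism $\R_{>0}\to\R$. As $\tau(\mu)=\tau(\mu')$, each $f_k$ vanishes at $(1,\dots,1)$ together with its first derivatives. Thus $f_k\in\mathfrak j^2$. The elements $[t_x]-1$ generate the ideal $\mathfrak j$, so
\[
f_k=-\sum_x([t_x]-1)\beta_{xk}\qquad\text{with }\beta_{xk}\in\mathfrak j .
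\]
Since $t_{x_0}=1$, we may choose $\beta_{x_0k}$ so that $\sum_x\beta_{xk}=0$. Since $\sum_kf_k=0$, we may subtract the mean over $k$ and get also $\sum_k\beta_{xk}=0$.

Put $\psi_{xk}=(\phi(x,k)+\beta_{xk})u_nu_m$. Its coefficients add up to $\phi(x,k)$, and
\begin{equation}\label{eq:psi}
\sum_k\psi_{xk}=0,\qquad\sum_x\psi_{xk}=0,\qquad\sum_x[t_x]\psi_{xk}=0 .
\end{equation}

\textbf{III.} We have $|\phi(x,k)|\le\frac2{10}p(x)\pi_k$. By \eqref{eq:folner} choose $n$ so that $\|\beta_{xk}u_n\|\le\frac1{10}p(x)\pi_k$ for all $x,k$. The coefficients of $\psi_{xk}$ then satisfy
\[
|\psi_{xk}(t)|\le\tfrac3{10}\,p(x)\pi_k/|F_m| .
\]
For large $m$, all $\psi_{xk}$ are supported in a cube $E$ with $|E|\le2|F_m|$. Take a reservoir $r$ over $E$ with all $r(Y_t)\ge1/(3|F_m|)$, and define
\[
\nu(x,y,k)=r(y)\Bigl(\mu(x,k)+\frac{\psi_{xk}(t)}{r(Y_t)}\Bigr)\qquad(y\in Y_t).
\]
This is nonnegative, because $\mu(x,k)\ge\frac9{10}p(x)\pi_k$. Summing over $y$ gives $\mu'$, so by the first two identities in \eqref{eq:psi} it is a joining of $\mu'$ and~$r$. The row $(x,y)$ with $y\in Y_t$ has mass proportional to $t_xt$. The third identity therefore says that, in each column, $\nu-\mu r$ sums to zero over the rows of any given mass. Hence $\overline\nu=\overline{\mu r}$.
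\end{proof}

\begin{prn}\label{prn:key}
Let $\alg A_1,\dots,\alg A_N\in\A$, with repetitions allowed, and let $s_i=\pm1$. If $\prod_ip_{\alg A_i}^{s_i}=1$ in $\alg G$ and $\sum_is_iL(\alg A_i)=0$ in $\alg S$, then
\[
\Bigl|\sum_is_iI(\alg A_i)\Bigr|\le3N\e .
\]
\end{prn}

\begin{proof}
Let $\alg K$ be generated by all the $\alg A_i$. Fix $n\ge1$, and take $b_i,g_i,\gamma_i$ from Lemma~\ref{lem:dilute} with $\delta=1/(10nN)$. For any distribution $w$, the table $\mu_{\alg A_i}b_iw$ is a joining of $\mu_{\alg A_i}$ and $b_iw$, and also of $\gamma_i$ and $g_iw$. So
\[
|I(\alg A_i)+J(b_iw)-J(\gamma_i)-J(g_iw)|\le2\e .
\]
Take $w=b_i^jg_i^{n-1-j}$ and sum over $0\le j<n$. The sum telescopes:
\begin{equation}\label{eq:tele}
|nI(\alg A_i)-\Theta_i|\le2n\e,\qquad
\Theta_i:=nJ(\gamma_i)+J(g_i^n)-J(b_i^n).
\end{equation}

Use \eqref{eq:join} repeatedly to join the following tables into one table $\mu$: for each $i$ with $s_i=1$, the table $g_i^n$ and $n$ copies of $\gamma_i$; for each $i$ with $s_i=-1$, the table $b_i^n$. Build $\mu'$ in the same way with the signs reversed. Both are $\frac1{10}$-flat, and
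\begin{equation}\label{eq:joined}
\Bigl|J(\mu)-J(\mu')-\sum_is_i\Theta_i\Bigr|\le(n+2)N\e .
\end{equation}
If $\gamma_i$ is a table over $c_i$, then $c_ig_i=p_{\alg A_i}b_i$. By the first hypothesis, $\mu$ and $\mu'$ are therefore tables over the same distribution. Similarly
\[
\tau(\mu)-\tau(\mu')=n\sum_is_i\tau(\mu_{\alg A_i}).
\]
The $(k,\chi)$ entry of the last sum is $\pi_k\chi\bigl(\prod_iP(A_{ik})^{s_i}\bigr)$, where $A_{ik}$ is the atom of $\alg A_i$ containing~$K_k$. It vanishes by the second hypothesis. Lemma~\ref{lem:compare}, \eqref{eq:tele} and \eqref{eq:joined} now give
\[
n\Bigl|\sum_is_iI(\alg A_i)\Bigr|\le(3nN+2N+6)\e .
\]
This no longer involves $J$. Divide by $n$ and let $n\to\infty$.
\end{proof}

\section{The main result}

\begin{lem}\label{lem:bdd}
If $H_P+\Lambda\circ L$ is bounded, then it is zero, and $\Lambda(t1_V)=\Lambda(t1_W)$ whenever $t\in\R$ and $P(V)=P(W)$.
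\end{lem}

\begin{proof}
After removing $V\cap W$ and halving, we may assume that $V,W$ are disjoint and of measure $v\in(0,1/4]$. Let $n\ge1$ and $1\le\lambda\le2$, and take $R$ of measure $(\lambda-1)v$ disjoint from both. Let the atoms of $\alg A$ be $n$ equal parts of $V$, the set $W\cup R$, and the rest of $\Omega$. Define $\alg A'$ by interchanging $V$ and~$W$. Then $p_{\alg A}=p_{\alg A'}$ and
\[
L(\alg A)-L(\alg A')=\log(n\lambda)\,(1_V-1_W).
\]
So the additive function $t\mapsto\Lambda(t(1_V-1_W))$ is bounded on $[0,\infty)$, and vanishes. Consequently $H_P+\Lambda\circ L=H'_P$ for a bounded additive entropy $H'$. As $nH'(p)=H'(p^n)$, we get $H'=0$.
\end{proof}

\begin{thm}\label{thm:main}
Let $P$ have the Darboux property and let $I\colon\A\to\R$ be $\e$-additive. There is exactly one additive partition entropy $I_0$ for which $I-I_0$ is bounded. It has the form $I_0=H_P+\Lambda\circ L$, with an additive entropy $H$ and an additive map $\Lambda\colon\alg S\to\R$, and
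\[
|I(\alg A)-I_0(\alg A)|\le3\e\qquad(\alg A\in\A).
\]
For $\e>0$ the constant $3$ cannot be lowered on any such space.
\end{thm}

\begin{proof}
Extend $I$ linearly to the space of finite formal real combinations of algebras, equipped with the $\ell^1$ norm. On rational combinations define the $\Q$-linear map $\Phi$ by
\[
\Phi(\alg A)=(p_{\alg A}\otimes1,\;L(\alg A))\in(\alg G\otimes_\Z\Q)\oplus\alg S .
\]
If $v\in\ker\Phi$, some positive integer multiple of $v$ is a signed sum as in Proposition~\ref{prn:key}. Hence $|I(v)|\le3\e\|v\|$ on $\ker\Phi$ and, by rational approximation, on its real span. The Hahn--Banach theorem gives a linear functional $\rho$ on the whole space which agrees with $I$ on $\ker\Phi$ and has $|\rho(\alg A)|\le3\e$ for all~$\alg A$.

Now $I_0=I-\rho$ factors through a $\Q$-linear map on the image of~$\Phi$. Extend this map to $(\alg G\otimes\Q)\oplus\alg S$. Its two components give $H$ and~$\Lambda$.

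The difference of two candidates for $I_0$ is a bounded additive partition entropy. It has the form $H_P+\Lambda\circ L$ by the case $\e=0$, so it vanishes by Lemma~\ref{lem:bdd}. In particular $I_0=0$ in Example~\ref{exm:sharp}, which proves the last assertion.
\end{proof}

We turn to continuity. The open-domain pseudometric of \cite{PS} is
\[
D(\alg A,\alg B)=\inf\{P(Y):\alg A|_{\Omega\setminus Y}=\alg B|_{\Omega\setminus Y}\}+|N(\alg A)-N(\alg B)|,
\]
where $N$ counts non-null atoms. The function of Example~\ref{exm:sharp} is Lipschitz in $D$, so continuity does not improve the constant~$3$. Let $\langle A\rangle$ be the algebra generated by $A$, and let $\A_2=\{\langle A\rangle:0<P(A)<1\}$. We write $\m\ll P$ if $\m(A)\to0$ as $P(A)\to0$.

\begin{dfn}
A function $I$ has \textbf{bounded jumps} on $\mathfrak B\subset\A$ if there is $M<\infty$ such that every $\alg A\in\mathfrak B$ has a neighbourhood in $\mathfrak B$ on which $|I-I(\alg A)|\le M$.
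\end{dfn}

\begin{thm}\label{thm:cts}
Let $P$ have the Darboux property, and let $I$ be $\e$-additive with bounded jumps on~$\A_2$. There is exactly one pair consisting of an additive entropy $H$ and a real finitely additive $\m\ll P$ with $\m(\Omega)=0$ such that
\[
|I-H_P-L_\m|\le3\e\quad\text{on }\A .
\]
If $I$ has bounded jumps on all of $\A$, then $H$ is continuous on every open simplex.
\end{thm}

\begin{proof}
Take $I_0$ and $\Lambda$ from Theorem~\ref{thm:main}, and put $\nu(A)=\Lambda(1_A)$. The function $I_0$ also has bounded jumps on $\A_2$, say with constant~$M$.

\textbf{I.} Fix $A$ of measure $s\in(0,1/2)$. Choose $0<\delta<s/6$ so that $|I_0(\langle B\rangle)-I_0(\langle A\rangle)|\le M$ whenever $P(A\mathbin\triangle B)<6\delta$. Let $V,W$ be disjoint sets of equal measure less than $\delta$, and let $|s'-s|<\delta$. Modify $(A\cup V)\setminus W$ outside $V\cup W$, by a set of measure less than $2\delta$, to obtain a set $B$ of measure~$s'$. Both $B$ and $B'=(B\setminus V)\cup W$ are within $6\delta$ of $A$, and
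\[
L(\langle B\rangle)-L(\langle B'\rangle)=\ell(s')(1_V-1_W),\qquad\ell(s')=\log\frac{1-s'}{s'} .
\]
Thus $|\Lambda(\ell(s')(1_V-1_W))|\le2M$. An additive function bounded on an interval is linear, so
\begin{equation}\label{eq:lin}
\Lambda(t(1_V-1_W))=t(\nu(V)-\nu(W))\qquad(t\in\R),
\end{equation}
and $|\nu(V)-\nu(W)|\le2M/\ell(s)$. By removing intersections and cutting into small pieces, \eqref{eq:lin} extends to all $V,W$ of equal measure. In the same way we see that
\[
\omega(t)=\sup\{|\nu(V)-\nu(W)|:P(V)=P(W)\le t\}
\]
is finite for $t=1$. Since $\ell(s)\to\infty$ as $s\to0$, we also have $\omega(t)\to0$ as $t\to0$.

\textbf{II.} For $t\in[0,1)$ choose $V_t$ of measure $t$, and put $f(t+j)=\nu(V_t)+j\nu(\Omega)$ for $j\in\Z$. Then $|\nu(V)-f(P(V))|\le\omega(1)$ for all~$V$. Two sets of given measures can be chosen either disjoint or covering $\Omega$. It follows that $|f(t+t')-f(t)-f(t')|\le3\omega(1)$ for all real $t,t'$. By Hyers' theorem \cite{Hy} there is an additive $\alpha\colon\R\to\R$ with $f-\alpha$ bounded, and necessarily $\alpha(1)=\nu(\Omega)$.

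The set function $\m=\nu-\alpha\circ P$ is finitely additive and bounded. It vanishes on $\Omega$ and on null sets. If $P(V)=t>0$, comparing $V$ with $\lfloor1/t\rfloor$ disjoint sets of measure $t$ gives
\[
|\m(V)|\le\omega(t)+\sup|\m|/\lfloor1/t\rfloor .
\]
So $\m\ll P$. By \eqref{eq:lin}, $\Lambda(t1_V)-t\m(V)$ depends only on $t$ and $P(V)$. Hence $I_0-L_\m=H_P$ for an additive entropy~$H$.

\textbf{III.} Let $(H',\m')$ be the difference of two admissible pairs. By Lemma~\ref{lem:bdd}, $H'_P+L_{\m'}=0$ and $\m'(V)$ depends only on $P(V)$. As $\m'(\Omega)=0$, it vanishes on sets of rational measure, and then on all sets by absolute continuity. So $H'=0$ too.

Finally, suppose that $I$ has bounded jumps on $\A$. Then so has $I_0$, with some constant~$M'$. Let $p_i\to p$ in an open simplex, and fix~$n$. By the Darboux property there are algebras with distributions $p_i^n$ whose atoms converge in measure to those of an algebra with distribution $p^n$. The values of $L_\m$ converge along them. Hence $n\limsup_i|H(p_i)-H(p)|\le M'$. As $n$ is arbitrary, $H(p_i)\to H(p)$.
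\end{proof}

\section{The classical summand}

Every continuous additive entropy occurs as $H$ in Theorem~\ref{thm:cts}. We now show how many there are. The tool is Ljunggren's device of reflecting one factor of a polynomial \cite{Lj}. Lemma~\ref{lem:spec} is a version, for real exponents, of Schinzel's results on the non-reciprocal factors of lacunary polynomials~\cite{Sch}.

Let $V$ be the additive group $\R$ or $\Q^e$. The ring $\Z[V]$ is a directed union of Laurent polynomial rings, and its units are $\pm[v]$. Any two of its elements have a greatest common divisor \cite{GP}, so irreducible elements are prime. We use only elements with nonzero coefficient sum, and write $\sim$ for equality up to a unit. Let $F^*$ be the image of $F$ under $[v]\mapsto[-v]$. A prime $\p$ is \textbf{skew} if $\p\not\sim\p^*$. A \textbf{mate} of $F$ is any $F'$ with $F'F'^*=FF^*$. Primes and mates are counted up to~$\sim$. Each divisor $C$ of $F$ can be reflected to give the mate $FC^*/C$.

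\begin{lem}\label{lem:mates}
Every $F$ has finitely many mates. It is a product of finitely many skew primes and an element $R$ without skew prime divisors, and $R\sim R^*$.
\end{lem}

\begin{proof}
Write a mate as $\sum a_j[w_j]$ with $a_j\ne0$, distinct $w_j$, and $w_1=0$. As $\sum a_j^2$ is the coefficient of $[0]$ in $FF^*$, there are finitely many lists $(a_j)$. The $w_j$ lie in the Newton polytope of $FF^*$, a bounded subset of the finite-dimensional $\Q$-span of its exponents.

Suppose that two different tuples $(w_j)$ with the same list show the same coincidences among the differences $w_i-w_j$ and the exponents of $FF^*$. Then the whole rational line through them solves $F'F'^*=FF^*$, and all but finitely many of its points have distinct entries. This contradicts boundedness. So there are finitely many mates.

If $\p_1\cdots\p_j$ divides $F$, where the primes are skew and none is the reflection of another, then reflecting initial segments gives $j+1$ mates. This yields the factorisation. Put $R_0=R/\gcd(R,R^*)$. It is coprime to $R_0^*$, so its distinct divisors give distinct mates, and it has finitely many divisors. If $R_0$ were not a unit, it would thus have a prime divisor, necessarily skew. Hence $R\sim R^*$.
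\end{proof}

A mate $R'$ of such an $R$ has no skew prime divisors either, so $R'^2\sim R^2$ and $R'\sim R$. The only mates of a skew prime $\p$ are $\p$ and~$\p^*$. Conversely, reflecting factors shows that an element with one mate has no skew prime factor, and an element with two mates has at most one, counted with multiplicity.

A \textbf{family} in $e$ variables is an element $F\in\Z[\Q^e]$, whose exponents we regard as linear forms on $\R^e$. Evaluating them at $y$ gives $F_y\in\Z[\R]$. For a rational matrix $T$ with $e$ rows, $F_T$ is the family $z\mapsto F_{Tz}$. A \textbf{thin} set is a finite union of proper rational subspaces.

\begin{lem}\label{lem:spec}
\textbf{A.} If a family $R$ has no skew prime divisor, then neither has $R_y$, for $y$ outside a thin set.

\textbf{B.} If a family $Q$ is a skew prime, then for $y$ outside a thin set $Q_y$ has exactly one skew prime factor $\p_y$, counted with multiplicity.

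\textbf{C.} Given also a family $F$, we can enlarge the thin set so that for $y$ outside it the following holds. If $\p_y$ divides $F_x$, then $x=\lim T_iy$ for some rational matrices $T_i$ such that $Q$ divides $F_{T_i}$.
\end{lem}

\begin{proof}
Consider an equation $\sum c_i[l_i(y,z)]=0$ with rational linear forms $l_i$. Call a rational linear map $z(\cdot)$ a formal solution if it makes the equation an identity of families in~$y$. The real solutions form a finite union of rational subspaces, one for each grouping of the terms into blocks of coefficient sum zero. Discard $y=0$ and those projections of these subspaces to the $y$-space which are proper. Any remaining solution lies on a real linear section of one of the subspaces, and rational sections are dense among real ones. So for $y$ outside a thin set, every solution $z$ is a limit of values at $y$ of formal solutions.

For a family $G$, apply this to $F'F'^*=G_yG_y^*$. The unknowns are the exponents of $F'$, normalised as in Lemma~\ref{lem:mates}, and only finitely many coefficient lists occur as $y$ varies. By that lemma there are finitely many formal solutions with distinct exponents. So outside a thin set every mate of $G_y$ comes from a mate of~$G$. This gives A. It also gives B, because $Q_y=\pm[z]Q_y^*$ has no formal solution.

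If $\p_y$ divides $F_x$, then $Q_yF'=Q_y^*F_x$ for a mate $F'$ of $F_x$. Take as unknowns $x$ and the exponents of $F'$. A formal solution reads $QF'=Q^*F_T$, which forces $Q$ to divide $F_T$. This gives C.
\end{proof}

Let $\alg C$ be a finite set of families, closed under $*$. Let $\alg O(\alg C)$ be the set of skew primes of $\Z[\R]$ dividing some $F_y$ with $F\in\alg C$. For a function $h\colon\alg O(\alg C)\to\R$ with $h(\p^*)=-h(\p)$, we define $h$ of an element as the sum over its skew prime factors. Call $h$ \textbf{good} for $\alg C$ if $z\mapsto h(Q_z)$ is continuous for every skew prime family $Q$ dividing some $F_T$ with $F\in\alg C$. Since $h(R_y)=0$ when $R\sim R^*$, the function $y\mapsto h(F_y)$ is then continuous for each $F\in\alg C$.

\begin{lem}\label{lem:ext}
For any family $G$, a good function for $\alg C$ extends to a good function for $\alg C\cup\{G,G^*\}$.
\end{lem}

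\begin{proof}
We use induction on the number $e$ of variables, the case $e=0$ being trivial. By Lemma~\ref{lem:mates} we may adjoin the factors of $G$ one at a time, so there are two cases.

Suppose $G$ has no skew prime divisor. By induction adjoin its restrictions to the subspaces forming the thin set of Lemma~\ref{lem:spec}A. This defines $h$ on all the required primes. If $G_T$ has a skew prime divisor, then by part B the range of $T$ lies in one of these subspaces. So the extension is good.

Suppose $G=Q$ is a skew prime. We may assume that its exponents span $\Q^e$ affinely, since otherwise it reduces to fewer variables. We may also assume that $Q$ divides no $F_T$ with $F\in\alg C$, since otherwise nothing needs to be added.

If $Q$ divides $Q_T$ or $Q^*_T$, then $T$ is invertible, by the dimension of the Newton polytope. So $Q_T$ is prime, and $Q_T\sim Q$ or $Q_T\sim Q^*$. Put $\operatorname{sgn}T=1$ or $-1$ accordingly. Such matrices permute the differences of exponents of $Q$, so they form a finite group~$\Sigma$. By Lemma~\ref{lem:spec} there is a $\Sigma$-invariant thin set $E$ such that for $y\notin E$:
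\begin{enumerate}[(a)]
\item $\p_y$ is defined and does not belong to $\alg O(\alg C)$;
\item if $\p_y$ divides $Q_x$, respectively $Q_x^*$, then $x=Ty$ with $T\in\Sigma$ of sign $1$, respectively $-1$.
\end{enumerate}
By induction adjoin the restrictions of $Q$ to the subspaces forming~$E$. Then $f(y)=h(Q_y)$ is continuous on $E$ and satisfies
\begin{equation}\label{eq:sgn}
f(Ty)=\operatorname{sgn}T\cdot f(y)\qquad(T\in\Sigma).
\end{equation}
Choose any continuous extension of $f$ to $\R^e$ satisfying \eqref{eq:sgn}; one exists by Tietze's theorem and averaging. For $y\notin E$ set $h(\p_y)=f(y)=-h(\p_y^*)$. By (a) and (b) these primes are new and the definition is consistent. Now $h(Q_y)=f(y)$ for all~$y$.

It remains to check goodness for a skew prime $Q'$ dividing some $Q_T$. This is already known if the range of $T$ lies in~$E$. Otherwise $Q_{Tz}$ has just one skew prime factor for $z$ outside a thin set. By Lemma~\ref{lem:spec}B, $Q'$ is then the only skew prime factor of $Q_T$, and it is simple. Hence $h(Q'_z)=f(Tz)$ for all $z$, which is continuous.
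\end{proof}

\begin{thm}\label{thm:free}
Let $n\ge3$. In the open simplex of $n$-point probability vectors there are finitely many hypersurfaces $\prod p_i^{v_i}=1$, with $0\ne v\in\Z^n$ and $\sum v_i=0$, having the following property. Every point outside them has a compact neighbourhood on which each continuous function is the restriction of an additive entropy that is continuous on all open simplices.
\end{thm}

\begin{proof}
Use the coordinates $y_i=\log(p_i/p_n)$, $i<n$. The family $Q=1+[y_1]+\dots+[y_{n-1}]$ is prime, because $1+t_1^k+\dots+t_{n-1}^k$ is irreducible for all $k\ge1$. It is skew, because its Newton polytope is not centrally symmetric.

Run the proof of Lemma~\ref{lem:ext} for $Q$ with $\alg C=\emptyset$. Suppose $y$ lies outside $E$ and outside the fixed subspaces of the nontrivial elements of~$\Sigma$. The $\Sigma$-images of a small closed ball about $y$ are disjoint from each other and from $E$. So $f$ may be prescribed as any continuous function on that ball. Now adjoin all the countably many families one after another, and put
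\[
H(p)=h\Bigl(\sum_x[\log p(x)]\Bigr).
\]
This function is symmetric, additive and continuous on every open simplex, and it equals $f$ on $n$-point vectors.
\end{proof}

\section{Final remarks}

Theorem~\ref{thm:main} holds, with the same constant, for $I$ with values in a real Banach space $X$, and with $X$-valued $H$ and~$\Lambda$. Indeed, for $\xi\in X^*$ let $\rho_\xi$ be the unique bounded function such that $\xi\circ I-\rho_\xi$ is additive. It is linear in $\xi$, so it defines $\rho\colon\A\to X^{**}$ with $\|\rho\|\le3\e$ and $I-\rho$ additive. Any continuous functional on $X^{**}$ annihilating $X$ turns $\rho$ into a bounded additive partition entropy, that is, into zero. Thus $\rho$ takes values in~$X$. Finally $I-\rho$ vanishes on $\ker\Phi$, so it decomposes as before.

In a countably additive space the set function $\m$ of Theorem~\ref{thm:cts} is countably additive, being absolutely continuous. The Radon--Nikodym theorem then gives the following form of our result.

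\begin{crr}
On a nonatomic probability space let $I$ be $\e$-additive, with bounded jumps on $\A_2$. There are a unique additive entropy $H$ and a unique $f\in L^1(P)$ of mean zero such that
\[
\Bigl|I(\alg A)-H(p_{\alg A})-\int f\,L(\alg A)\,dP\Bigr|\le3\e\qquad(\alg A\in\A).
\]
\end{crr}

\begin{thebibliography}{99}
\bibitem{AD} J. Acz\'el, Z. Dar\'oczy, \emph{On measures of information and their characterizations}, Academic Press, 1975.
\bibitem{DH} W. van Dam, P. Hayden, \emph{Embezzling entangled quantum states}, arXiv:quant-ph/0201041.
\bibitem{GP} R. Gilmer, T. Parker, \emph{Divisibility properties in semigroup rings}, Michigan Math. J. 21 (1974), 65--86.
\bibitem{G} E. Gselmann, \emph{Recent results on the stability of the parametric fundamental equation of information}, Acta Math. Acad. Paedagog. Nyh\'azi. 25 (2009), 65--84.
\bibitem{Hy} D. H. Hyers, \emph{On the stability of the linear functional equation}, Proc. Nat. Acad. Sci. USA 27 (1941), 222--224.
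\bibitem{KR} N. J. Kalton, J. W. Roberts, \emph{Uniformly exhaustive submeasures and nearly additive set functions}, Trans. Amer. Math. Soc. 278 (1983), 803--816.
\bibitem{KM} I. Kocsis, Gy. Maksa, \emph{The stability of a sum form functional equation arising in information theory}, Acta Math. Hungar. 79 (1998), 39--48.
\bibitem{Lj} W. Ljunggren, \emph{On the irreducibility of certain trinomials and quadrinomials}, Math. Scand. 8 (1960), 65--70.
\bibitem{MPST} X. Mu, L. Pomatto, P. Strack, O. Tamuz, \emph{From Blackwell dominance in large samples to R\'enyi divergences and back again}, Econometrica 89 (2021), 475--506.
\bibitem{PS} A. Paszkiewicz, T. Sobieszek, \emph{Additive entropies of partitions}, arXiv:1202.4591.
\bibitem{RHT} R. Rubboli, E. Haapasalo, M. Tomamichel, \emph{A complete characterisation of conditional entropies}, arXiv:2601.23213.
\bibitem{Sa} M. Sabok, \emph{Automatic continuity for isometry groups}, arXiv:1312.5141.
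\bibitem{Sch} A. Schinzel, \emph{Polynomials with special regard to reducibility}, Cambridge University Press, 2000.
\bibitem{Si} J. Sikorska, \emph{Orthogonalities and functional equations}, Aequationes Math. 89 (2015), 215--277.
\bibitem{So} T. Sobieszek, \emph{Noncontinuous additive entropies of partitions}, arXiv:1202.4590.
\end{thebibliography}

\end{document}
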